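# Ordinal Conditions for Fictitious Play with Many Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which conditions on preferences over pure strategies guarantee that *fictitious play* with independent beliefs approaches equilibrium. We consider non-degenerate games with two strategies per player. If at least four players keep both strategies after iterated elimination of strictly dominated strategies, then no such condition exists: some game with the same preferences lacks the *fictitious play property*, in both discrete and continuous time. Four cannot be replaced by three, since every three-person stag hunt has the continuous-time property. If a game satisfies the 2-no-cycling condition of Monderer and Sela but is not dominance solvable, then convergence fails for an open set of games with the same preferences and an open set of initial beliefs.

## 1. Introduction

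In a *fictitious play* (*FP*) process each player repeatedly chooses a best reply to the empirical distribution of past play. With three or more players this has two meanings. A player may use the joint distribution of his opponents' actions (*JFP*), or the product of its marginals. Like Monderer and Sela (1997), we reserve the name *FP* for the second version, and we write *CFP* for its continuous-time form.

Monderer and Sela proved the *improvement principle*: in a non-degenerate two-person game, a player who changes his strategy moves to a better reply against the profile just played. They concluded that convergence follows from an ordinal condition, *2-acyclicity*, which forbids cycles of simultaneous better replies. Berger (2007a, 2007b) used the same principle to prove convergence of alternating and continuous-time play in non-degenerate two-person ordinal potential games. In a footnote, Monderer and Sela extend the principle to any number of players, but only for *JFP*.

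This leaves a natural question. *With many players and independent beliefs, which ordinal conditions guarantee convergence?* Dominance solvability is one (Milgrom and Roberts (1991)). Identical interests also suffice (Monderer and Shapley (1996)), but that condition is cardinal. We show that there is little room for anything besides dominance.

Call a non-degenerate game *binary* if each player has two strategies. Its *core* is the game among the players who keep both strategies after iterated strict dominance. Two games are *equivalent* if each player ranks his own strategies in the same way against every pure profile of his opponents. We prove:

1. **Four or more players** (Theorem 7.1). Every binary game whose core has at least four players is equivalent to a game that has neither the *FP* property nor the *CFP* property.
2. **Three players** (Theorem 5.1). Every three-person stag hunt has the *CFP* property. These games form an equivalence class with a three-player core, so the number four is sharp.
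3. **2-acyclic games** (Corollary 4.2). A 2-acyclic binary game is either dominance solvable, or equivalent to an open set of games in which *FP* and *CFP* fail to approach equilibrium from an open set of initial beliefs. The second case already occurs with three players.

Corollary 7.2 extends the first result to a broad class of games with more strategies, where the equivalence preserves only pure best replies.

The processes constructed for the first result start from particular beliefs. We do not claim that they are stable, and in discrete time they may use a particular way of breaking ties. Sharpness is proved only in continuous time, and we do not classify all three-player cores.

The standard examples of non-convergence, due to Shapley (1964) and Jordan (1993), are driven by a cycle of better replies. Biggar and Shames (2025) survey this ordinal point of view. Biggar and Papadimitriou (2026) characterize stable cycles of better replies in $n$-person games. They work with payoffs accumulated against realized profiles, which corresponds to *JFP*. Example 4.3 shows that their Lemma 2.1, a form of the improvement principle, does not carry over to independent beliefs. For regularized learning, Abbadi, Laraki and Mertikopoulos (2026) show that preferences need not determine which sets are stable. For two players, a theorem of Boros et al. (2008) implies that non-degenerate 2-acyclic games are dominance solvable, so the second case of our third result cannot occur.

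## 2. Notation

There are $n$ players. Except in Corollary 7.2, each has the strategy set $\{0,1\}$. Put
$$d_i(x)=U^i(1,x^{-i})-U^i(0,x^{-i}),$$
and extend $d_i$ multilinearly to mixed profiles $p\in[0,1]^n$. *Non-degeneracy* means that no $d_i$ vanishes at a pure profile. Two binary games are equivalent if their functions $d_i$ have the same signs at pure profiles. A *subgame* is obtained by fixing the strategies of some players. The core is the subgame reached by repeatedly fixing a player at a strictly dominant strategy. The game is *dominance solvable* if no player is left.

A *path* is a right continuous function $x:[0,\infty)\to\{0,1\}^n$ with finitely many discontinuities in each bounded interval. Let $\tau_i^1(t)$ and $\tau_i^0(t)$ be the amounts of time that $i$ has spent on his two strategies up to time $t$. We use three coordinates for the belief about $i$:
$$p_i=\tau_i^1/t,\qquad y_i=2p_i-1,\qquad \ell_i=\log(\tau_i^1/\tau_i^0).$$
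We also put $Y_i=ty_i$. While $i$ plays 1 we have $Y_i'=1$ and $\ell_i'=1/\tau_i^1$. While he plays 0 we have $Y_i'=-1$ and $\ell_i'=-1/\tau_i^0$.

The path is a *CFP process* from time $t_1>0$ if $x_i(t)$ is a best reply to $p(t)$ for all $i$ and all $t\ge t_1$. It is an *FP process* if it is constant between consecutive integers and the same condition holds at all integers $t\ge t_1$. The part of the path before $t_1$ is arbitrary and represents the initial beliefs. A process *approaches equilibrium* if the distance from $p(t)$ to the set of equilibria tends to zero. A game has the *FP property* (*CFP property*) if every such process does so.

A *2-move* from a pure profile is a simultaneous switch by a non-empty set of players, each of whom would gain by switching alone. A game is *2-acyclic* if there is no cycle of 2-moves.

## 3. The Influence Graph

Player $j$ is *pivotal* for $i\ne j$ at a pure profile if changing $x_j$ changes the best reply of $i$. If this happens at some profile, we say that $j$ *influences* $i$ and draw an edge $j\to i$. The edge is *positive* if the best reply equals $x_j$ at some such profile, and *negative* if it equals $1-x_j$ at some such profile. An edge may have both signs. This is the interaction graph used in the study of Boolean networks (see Aracena (2008)).

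Paths and cycles in the graph are directed and simple, and their signs are the products of the signs of their edges. *Relabeling* the two strategies of a player reverses the signs of his edges and preserves the sign of every cycle.

A *source component* is a strongly connected component that no edge enters. Every player can be reached from one. If no player has a dominant strategy, every source component contains a cycle.

The next lemma is a special case of a theorem of Jaggard, Schapira and Wright (2011). We include the short proof.

**Lemma 3.1.** Every subgame of a 2-acyclic binary game has exactly one pure equilibrium.

*Proof.* Subgames are 2-acyclic, so consider the game itself. From every profile some equilibrium can be reached by 2-moves. Of two profiles that differ in one coordinate, one is a successor of the other. So if each of them reaches only one equilibrium, it is the same one.

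Suppose some profile reaches two equilibria. By acyclicity we can choose such a profile whose successors each reach only one. These successors are connected to each other by changes of one coordinate, so they all reach the same equilibrium, a contradiction. Thus every profile reaches only one equilibrium, and it is the same for all profiles. ■

**Lemma 3.2.** In a 2-acyclic binary game without dominant strategies, every source component contains a negative cycle of length at least three.

*Proof.* Fix the players outside the component. Among the subgames that remain, choose a minimal one that has players but no dominant strategies. Its signed graph is a subgraph of the original one, so we may work in it. We have two facts.

(3.1) Two players are never pivotal for each other at the same profile.

(3.2) If some but not all players are fixed, one of the others acquires a constant best reply.

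The first holds because otherwise a $2\times2$ subgame would have zero or two pure equilibria. The second is minimality. By (3.2) the graph is strongly connected. Assume that all cycles of length at least three are positive.

*Step 1. If $v\to w$ and $w\to v$, then there is a path of length at least two from $v$ to $w$.* Otherwise, consider the set of players who cannot be reached from $v$ without the edge $v\to w$. This edge is the only one entering the set. By (3.2), each value of $x_v$ makes the best reply of $w$ constant. So $v$ is always pivotal for $w$, contrary to (3.1).

It follows that every edge lies on a cycle of length at least three. Hence every edge has only one sign, and best replies are monotone in each variable.

*Step 2.* Suppose that $i,j$ form a negative cycle of length two. Take a profile at which $i$ is pivotal for $j$ and one at which $j$ is pivotal for $i$. They must disagree at some player $k$ who influences both $i$ and $j$, since otherwise they could be merged into a profile violating (3.1). For every player $k$ who influences both, we claim that after possibly exchanging $i$ and $j$:

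(3.3) The players $i,k$ form a negative cycle. The edge $i\to k$ is the only path from $i$ to $k$ that avoids $j$, and the edge $i\to j$ is the only path from $i$ to $j$ that avoids $k$.

By strong connectivity there is, say, a path $R$ from $i$ to $k$ avoiding $j$. Let $P$ be a path of length at least two from $j$ to $i$. It has the sign of $i\to j$, which is opposite to that of $j\to i$. If $P$ met $R$ only at $i$, then $R$ and $k\to j$ could be closed both by $P$ and by $j\to i$. This would give two cycles of length at least three with opposite signs. So $P$ meets $R$ elsewhere, and there is a path $R'$ from $j$ to $k$ avoiding $i$.

The cycles $(R,\ k\to j\to i)$ and $(R',\ k\to i\to j)$ are positive. Hence $(R,\ k\to i)$ and $(R',\ k\to j)$ have opposite signs. Say the first is negative. All choices of $R$ have the same sign, so $R$ can only be the edge $i\to k$.

Now let $Q$ be a path of length at least two from $i$ to $j$ avoiding $k$. It meets $R'$ only at $j$, since otherwise there would be another choice of $R$. Its sign is opposite to that of $i\to j$, so $(Q,\ R',\ k\to i)$ is a negative cycle of length at least three. This contradiction proves (3.3). We call $i$ the *center* of $\{i,j\}$ with respect to $k$.

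*Step 3. Only $k$ influences both $i$ and $j$, and only $j$ influences both $i$ and $k$.* Let $l\ne k$ influence $i$ and $j$. The center with respect to $l$ is not $i$, because $i\to k\to j$ avoids $l$. So it is $j$. The triangles $i\to k\to j\to i$ and $j\to l\to i\to j$ are positive, and therefore the cycle $i\to k\to j\to l\to i$ is negative, a contradiction.

By Step 2, some player $l$ influences both $i$ and $k$. Suppose $l\neq j$. The center of $\{i,k\}$ with respect to $l$ is not $k$, because $k\to j\to i$ avoids $l$. It is not $i$, because then $i\to l\to k$ would avoid $j$. So $l=j$.

*Step 4.* Relabel so that $j\to i$ and $k\to j$ are positive. Then $i\to k$ and $j\to k$ are positive, while $i\to j$ and $k\to i$ are negative. Consider the players who cannot be reached from $i$ without the edges $i\to j$ and $i\to k$. By (3.3) they include $j$ and $k$, and only these two edges enter the set.

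By (3.2), each value of $x_i$ makes the best reply of $j$ or of $k$ constant. As in Step 1, it cannot be the same player for both values. After relabeling all players if necessary, $x_i=1$ fixes the best reply of $j$ and $x_i=0$ fixes that of $k$. By monotonicity both constants are 0.

Thus $i$ is pivotal for $j$ exactly when the best reply of $j$ at $x_i=0$ is 1. Raising $x_k$ preserves this, so it happens at some profile with $x_k=1$. By the merging argument and Step 3, $j$ is never pivotal for $i$ when $x_k=1$. In the same way, $k$ is never pivotal for $i$ when $x_j=1$.

So, whatever the others play, $i$ has the same best reply at $(x_j,x_k)=(0,1),(1,1),(1,0)$. By monotonicity, the first and last of these give his lowest and highest best replies. Hence $j$ does not influence $i$, a contradiction.

*Step 5.* We have shown that all cycles are positive. Relabel each player according to the sign of a path to him from a fixed player. All edges become positive, so best replies are non-decreasing and non-constant. Then $(0,\dots,0)$ and $(1,\dots,1)$ are both equilibria, contrary to Lemma 3.1. ■

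## 4. Negative Cycles

Fix $\rho>1$ and put $r=2\rho/(\rho+1)$, so that $1<r<\min\{2,\rho\}$. A player has *phase* $a$ if he plays 1 on the intervals $[\rho^{2m}a,\rho^{2m+1}a)$, $m\in\mathbb Z$, and 0 otherwise. His switches accumulate at $t=0$, which is harmless because only the totals at $t_1$ matter. For such a player,
$$Y(\rho t)=-\rho Y(t),\qquad Y(t)=t-ra\ \ (a\le t\le\rho a),\qquad p(1)=\frac a{\rho+1}\ \ (1\le a\le\rho).\tag{4.1}$$
In particular, a second player who plays 1 when this $y$ is positive, and 0 when it is negative, has phase $ra$.

The orbit used below is the one in Jordan's (1993) game and its longer analogues. See Gaunersdorfer and Hofbauer (1995), and Glass and Pasternack (1978) for negative feedback loops in general. The point here is that this orbit can be installed without changing preferences.

**Theorem 4.1.** Let $G$ be a binary game with a non-empty core. Suppose that every source component of the core contains a negative cycle of length at least three. Then there are a non-empty open set of games equivalent to $G$, a non-empty open set $V$ of beliefs, and a time $t_0$, with the following property. In each of these games, no *FP* or *CFP* process with $t_1\ge t_0$ and $p(t_1)\in V$ approaches equilibrium. Such processes of both kinds exist, and along them the beliefs about core players stay away from 0 and 1.

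*Proof.* Choose one such cycle in each source component. Give each core player $i$ a *parent* $\pi(i)$ who influences him in the core. On a chosen cycle the parent is the predecessor. Elsewhere choose it so that iterating $\pi$ leads to a chosen cycle. Relabel so that the edge $\pi(i)\to i$ has sign $\sigma_i=1$, except for one edge on each cycle, which has $\sigma_i=-1$.

Take a profile of the core that exhibits this edge and sign. Let $c_i(p)$ be the probability that all players other than $i$ and $\pi(i)$ play as in that profile, and put
$$D_i=\sigma_i\,c_i(p)\,y_{\pi(i)}.$$
At each pure profile, $D_i$ is zero or has the sign of $d_i$. Consider the games equivalent to $G$ whose payoff differences are within $\varepsilon$ of $D_i$ for core players, and within $\varepsilon$ of $d_i$ for the others. They form a non-empty open set.

Call a function $Y(t)$, indexed by the core players, an *$\eta$-process* if it is 1-Lipschitz in each coordinate, $|Y_i|\le t$, and $Y_i'=\sigma_i\operatorname{sign}Y_{\pi(i)}$ almost everywhere on the set where $|Y_{\pi(i)}|>\eta t$. This notion is invariant under rescaling $Y$ and $t$ together.

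*Step 1. The case $\eta=0$.* Consider one chosen cycle, of length $L$, with the players attached to it. The polynomial
$$z^L-2z^{L-1}+1=(z-1)(z^{L-1}-z^{L-2}-\dots-1)$$
has a simple root $r>1$ that exceeds all other roots in modulus. This follows from the Perron–Frobenius theorem, since $L\ge3$. With $\rho=r^L$ we have $r=2\rho/(\rho+1)$.

Give phase 1 to the player with $\sigma_i=-1$, and phase $r^m$ to each player $m$ steps after him. By (4.1) this is a 0-process. Its normalized state $y(t)$ runs through a closed curve $\Gamma$ in the interior of the cube. On $\Gamma$, a player and his parent never have $y=0$ together. Near $\Gamma$, therefore, every zero is crossed at unit speed, and a 0-process is determined by its starting point.

Between consecutive zeros $Z<Z'$ of $Y_i$ lies exactly one zero $S$ of $Y_{\pi(i)}$, and $Z'=2S-Z$. So the zeros of the players on the cycle, listed chronologically, satisfy
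$$T_{m+1}=2T_m-T_{m+1-L}.$$
Those of any other player satisfy $Z_{m+1}=2S_m-Z_m$, whose homogeneous solutions are bounded.

Change the initial zeros by $O(\delta)$. The solutions of these recurrences are then the unperturbed ones multiplied by $c+O(\delta\theta^m)$, where $c=1+O(\delta)$ is common to all players and $\theta<1$. For small $\delta$ they remain interlaced as before, so they describe the actual 0-process. Hence every 0-process that starts near $\Gamma$ stays near it and converges to it, uniformly.

The same holds for the product of the curves of all chosen cycles, which we again call $\Gamma$.

*Step 2. Perturbation.* Fix $\delta$ so small that, within distance $\delta$ of $\Gamma$, the numbers $1-|y_i|$ and $|y_i|+|y_{\pi(i)}|$ are bounded away from zero. By Step 1 there are $\delta'<\delta$ and $T>1$ such that a 0-process starting at time 1 within $\delta'$ of $\Gamma$ stays within $\delta/2$, and is within $\delta'/2$ at time $T$.

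Uniform limits of $\eta$-processes, as $\eta\to0$, are 0-processes. By the Arzelà–Ascoli theorem, for small $\eta$ an $\eta$-process with such a start cannot reach distance $\delta$ before time $T$, and is within $\delta'$ at time $T$. By rescaling, this can be repeated forever.

Let $V$ consist of the beliefs whose core part is within $\delta'$ of $\Gamma$ and whose other coordinates are close to the surviving strategies. Those strategies are strict best replies near the core, so the eliminated players keep them. Within $\delta$ of $\Gamma$, the $c_i$ are bounded below. So for small $\varepsilon$ and large $t_0$, every *FP* or *CFP* process is an $\eta$-process as long as it stays there. Therefore it stays there forever. This closed neighborhood contains no equilibrium, because at each of its points some core player has a unique best reply although $0<p_i<1$.

*Step 3. Existence.* *FP* processes always exist. In continuous time, suppose that a core player $i$ is indifferent. Then $y_{\pi(i)}$ is near zero, so $\pi(i)$ has a unique best reply. For small $\varepsilon$, the derivative of the payoff difference of $i$ has the sign of $\sigma_i y_{\pi(i)}'$, whatever the others play. Let $i$ choose the strategy that is about to become better. Between two of his switches $y_{\pi(i)}$ must move a fixed distance, so switches do not accumulate. ■

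**Corollary 4.2.** Let $G$ be a 2-acyclic binary game. If $G$ is dominance solvable, every equivalent game has the *FP* and *CFP* properties. Otherwise the conclusion of Theorem 4.1 holds.

*Proof.* In the first case, induction on the order of elimination shows that every player eventually plays his surviving strategy. In the second case, apply Lemma 3.2 to the core. ■

**Example 4.3.** Take three players, indexed modulo 3, and let
$$d_i(p)=\sigma_i\big[p_{i+1}(2p_{i-1}-1)+\varepsilon(1-p_{i+1})\big],\qquad \sigma=(-1,1,1),\quad\varepsilon>0.$$
Every 2-move goes forward in the list
$$101,\ 100,\ 000,\ 010,\ 110,\ 111,\ 011,\ 001.$$
So the game is 2-acyclic, and position in the list is an ordinal potential. By the improvement principle, *JFP* settles at the strict equilibrium $001$.

For $\varepsilon=0$, however, $d_i$ is the function $D_i$ of the last proof. So for small $\varepsilon$, *FP* and *CFP* can stay forever near Jordan's cycle $100,110,111,011,001,000$. They then play the strict equilibrium infinitely often and leave it every time. Thus neither the convergence of *FP* in 2-acyclic games nor Berger's continuous-time theorem extends to three players.

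## 5. Three-Person Stag Hunts

A three-person binary game is a *stag hunt* if each player prefers 1 exactly when both of his opponents play 1. No player has a dominant strategy, and the stag hunts form one equivalence class.

Hirsch (1989) proved convergence for smooth three-dimensional cooperative systems with negative divergence. Our system is discontinuous, and we argue directly. Step 1 adapts the convergence criterion of Hirsch (1985).

**Theorem 5.1.** Every three-person stag hunt has the *CFP* property.

*Proof.* Each $d_i$ is affine in each opponent's probability, and negative when that probability is zero. Therefore:

(5.1) If $d_i(p)\ge0$, $q^{-i}\ge p^{-i}$ and $q^{-i}\ne p^{-i}$, then $d_i(q)>0$.

If $p(t)$ converges, its limit is an equilibrium, since a player with a unique best reply at the limit eventually plays it. So consider a *CFP* process whose beliefs do not converge. It has infinitely many switches.

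*Step 1. There are no $s,t\ge t_1$ with $p_i(t)>p_i(s)$ for all $i$.* Otherwise put $\mu=t/s$ and $z(u)=p(\mu u)-p(u)$ for $u\ge s$. We have $(uz)'=x(\mu u)-x(u)$. By (5.1) this is non-negative as long as all coordinates of $z$ are positive. So they stay positive forever.

The same holds for a whole interval of ratios $\mu$, and products of such ratios cover all large numbers, or all small ones. If $\mu>1$, this gives $\liminf p_i\ge p_i(u)$ for every $u\ge s$. If $\mu<1$, it gives $\limsup p_i\le p_i(u)$. In both cases the beliefs converge.

*Step 2. The path eventually rotates.* By (5.1), the profiles $111$ and $000$ are never left, so they are never played. A player is indifferent when he switches. Hence, again by (5.1), he cannot switch to 0 if both opponents play 1 immediately afterwards, nor switch to 1 if both play 0. So exactly one player switches at a time, and the path walks on the hexagon
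$$100,\ 110,\ 010,\ 011,\ 001,\ 101.$$

We claim that, while $i$ keeps playing 1, another player $k$ cannot switch to 0 at a time $a$ and to 1 at a later time $b$. Let $j$ be the third player, and let $m$ be the constant value of $\tau_i^0$. Then $t^2d_k(p(t))=\Phi(t,\tau_j^1(t))$, where
$$\Phi(t,v)=A(t-m)v-B(t-m)(t-v)-Cmv-Em(t-v)$$
and $A,B,C,E>0$. This function is strictly concave in $t$ and affine in $v$.

Put $v=\tau_j^1(b)\ge\tau_j^1(a)$. Since $\Phi(a,0)<0=\Phi(a,\tau_j^1(a))$, we have $\Phi(a,v)\ge0$. Also $\Phi(b,v)=0$. Just after $b$, player $j$ plays 0 and $k$ plays 1, so $\Phi(t,v)\ge0$ there. This contradicts strict concavity and proves the claim.

Name each profile by the set of players who play 1. The claim excludes the reversal $ik,\,i,\,ik$. It also excludes any continuation of $ij,\,i,\,ik,\,i$. So after the first few steps the walk never reverses. From then on all beliefs are interior.

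*Step 3.* Let $u_0<u_1<\cdots$ be the switching times of the rotation. Suppose $k$ switches at $u_m$, $j$ at $u_{m+1}$ and $i$ at $u_{m+2}$. We claim that $p_j(u_{m+3})\ge p_j(u_m)$ if $k$ switches to 1 at $u_m$, and that the reverse inequality holds if he switches to 0.

In the first case, $j$ switches to 0 and then $i$ switches to 1. If the claim fails, there is $u\in(u_{m+1},u_{m+3})$ with $p_j(u)=p_j(u_m)$. Since $d_k(p(u))\ge0=d_k(p(u_m))$, (5.1) gives $p_i(u)\ge p_i(u_m)$. This forces $u>u_{m+2}$.

On $[u_{m+2},u_{m+3}]$, the function $t^2d_k(p(t))$ is a non-zero quadratic that does not change sign and vanishes at the right endpoint. So it does not vanish at $u$, and hence $p_i(u)>p_i(u_m)$. Just before $u$, all three beliefs exceed their values at $u_m$, contrary to Step 1. The second case is the same with the inequalities reversed.

*Step 4.* Put $\delta_m=u_{m+1}-u_m$, $\kappa_m=(\delta_{m+1}+\delta_{m+2})/\delta_m$, and $\theta=p_j(u_{m+3})$. Suppose $k$ switches to 1 at $u_m$. By Step 3, the fraction of time that $j$ spends on 1 is at least $\theta$ during $[u_m,u_{m+3}]$ and at most $\theta$ during $[u_{m+3},u_{m+6}]$. That is,
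$$\frac1{1+\kappa_m}\ge\theta\ge\frac{\kappa_{m+3}}{1+\kappa_{m+3}}.$$
So $\kappa_m\kappa_{m+3}\le1$. The same holds, symmetrically, if $k$ switches to 0. Since $\delta_{m+1}<\kappa_m\delta_m$, we obtain $\delta_{m+6}<\delta_m$.

Thus every player is indifferent at times separated by bounded gaps. Beliefs move at speed $O(1/t)$, so $d_i(p(t))\to0$ for all $i$. Every limit point of the beliefs is therefore an equilibrium. ■

## 6. Periodic Paths

In this section no player has a dominant strategy. We first choose a path, and then find payoffs for which it is a fictitious play process.

A *schedule* consists of an integer $\lambda\ge2$ and, for each player, times $0<a_i<b_i<\lambda a_i$. Player $i$ plays 1 exactly on the intervals $[\lambda^ma_i,\lambda^mb_i)$, $m\in\mathbb Z$. The beliefs are interior, depend continuously on the switching times, and satisfy $p(\lambda t)=p(t)$.

A *signal* of $i$ is a function $F=\log(P/Q)$ of $p^{-i}$. Here $P$ is a non-zero, non-negative combination of the probabilities of the opponents' profiles at which $i$ prefers 1. Similarly, $Q$ is such a combination for the profiles at which he prefers 0. The *error* of $i$ is $F(p(b_i))-F(p(a_i))$.

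Player $i$ *obeys* $F$ if two conditions hold:

- $F(p(t))-F(p(a_i))$ is positive on $(a_i,b_i)$ and negative on $(b_i,\lambda a_i)$.
- The derivative $\nabla F\cdot(x-p)/t$ is positive at $a_i$ and negative at $b_i$, whichever strategies are assigned to players who switch at that same moment.

Put $g(\gamma,y)=\log\dfrac{1+\gamma y}{1-\gamma y}$, so that $g(\pm1,y_k)=\pm\ell_k$.

**Lemma 6.1.** Let the edge $j\to i$ have sign $\sigma$. Then $\sigma\ell_j+\sum_kg(\gamma_k,y_k)$ is a signal of $i$, where $k$ ranges over the opponents who do not influence $i$ and $|\gamma_k|\le1$.

*Proof.* Assume $\sigma=1$, and take a profile that exhibits the edge. Let $c$ be the probability that the players other than $j$ who influence $i$ play as in this profile. Put
$$P=c\,p_j\prod_k(1+\gamma_ky_k),\qquad Q=c\,(1-p_j)\prod_k(1-\gamma_ky_k).$$
Each factor $1\pm\gamma_ky_k$ is a non-negative combination of $p_k$ and $1-p_k$. For $\sigma=-1$, exchange $p_j$ and $1-p_j$. ■

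**Lemma 6.2.** Suppose that a schedule satisfies the following conditions.

(a) Every player obeys a signal.

(b) For every player there are two others whose switches strictly alternate.

(c) The players are divided into *leaders* and *followers*. The followers can be ordered so that the signal of each depends only on leaders and earlier followers.

(d) For every choice of one sign per leader, there are arbitrarily small changes of the switching times and of the leaders' signals after which the leaders' errors have these signs and the followers' errors are zero.

Then some equivalent game has an *FP* process and a *CFP* process whose beliefs are interior and periodic in $\log t$, and do not approach equilibrium.

*Proof.* If the switches of two players alternate, their pair of beliefs runs around a quadrilateral. Its vertices lie in the interiors of the four sides of a rectangle, so it is a simple curve. Thus (b) gives $p^{-i}(a_i)\ne p^{-i}(b_i)$.

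It follows that there is a multilinear function $W_i$ of $p^{-i}$, with the signs of $d_i$ at pure profiles, such that
$$W_i(p(a_i))=0\ne W_i(p(b_i)).$$
The equality is obtained by rescaling the positive values of $d_i$. The inequality is then obtained by a perturbation, since evaluations at two different mixed profiles are linearly independent.

We now make a small change after which the error of every player $i$ has the sign opposite to $W_i(p(b_i))$. For leaders use (d). Then treat the followers from last to first. When the turn of $i$ comes, his error is still zero by (c), and by (a) a small shift of $b_i$ gives it either sign. Take each shift small enough to preserve the signs already obtained. Finally, make all switching times rational by one more small change.

With the new schedule and signals, put
$$D_i=(P_i-\kappa_iQ_i)+\varepsilon_i(W_i-w_i),$$
where $\kappa_i$ and $w_i$ are chosen so that both brackets vanish at $p(a_i)$. At $p(b_i)$ the brackets have opposite signs. The first is as small as we please there, and the second is bounded away from zero. So a small $\varepsilon_i>0$ makes $D_i$ vanish at $p(b_i)$ too. Since $w_i$ is small, $D_i$ has the signs of $d_i$ at all pure profiles. Thus the $D_i$ define an equivalent game.

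The function $D_i$ is close to the original $P_i-\kappa_iQ_i$. By the derivative condition, $D_i(p(t))$ is increasing near $a_i$ and decreasing near $b_i$. Away from these times it keeps its sign by continuity. So the schedule prescribes a best reply at every moment.

All switching times are rational and $\lambda$ is an integer. Hence, after multiplying time by a suitable integer $t_1$, all switching times after $t_1$ and all totals $\tau_i^1(t_1)$ are integers. Replace the part before $t_1$ by a path with the same totals that switches only at integers. The result is both a *CFP* process and an *FP* process.

At any time without switches, the beliefs are interior and best replies are unique, so $p(t)$ is not an equilibrium. We may choose the scaling so that some such time is an integer. Its beliefs then recur at infinitely many integer times. ■

The simplest way to obey a signal is to *follow* another player. Given an edge $j\to i$, label the strategies of $i$ so that it is positive. Let $i$ play 1 when $p_j>\theta$ and 0 when $p_j<\theta$, where $\min p_j<\theta<\max p_j$. Then $i$ obeys $\ell_j$. He switches to 1 while $j$ plays 1, and switches to 0 while $j$ plays 0. The latter switch can be placed anywhere inside that interval by the choice of $\theta$. As $\theta$ tends to $\max p_j$, his interval of playing 1 shrinks to the point $b_j$.

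The next two lemmas supply leaders. In them $\rho$ is an integer, $\lambda=\rho^2$, and phases are as in Section 4. The signals satisfy $F(p(\rho t))=-F(p(t))$, so the error of a player of phase $a$ is $-2F(p(a))$.

**Lemma 6.3.** Let $i$ have phase $a$. Suppose that $j\to i$ is positive and $j$ has a phase in $(a/\rho,a)$, or that $j\to i$ is negative and $j$ has a phase in $(a,\rho a)$. Let $k\neq i$ be a player with a phase, who does not influence $i$ and satisfies $|y_k(a)|>|y_j(a)|$. This inequality holds in particular if $k$ has phase $a$. Then $i$ obeys a signal $\sigma\ell_j+g(\gamma,y_k)$, and small changes of $\gamma$ give his error either sign.

*Proof.* Take $\gamma=-\sigma y_j(a)/y_k(a)$, so $|\gamma|<1$. The signal has the sign of $H=\sigma Y_j+\gamma Y_k$, and at its zeros its derivative is a positive multiple of $H'$. Whatever $k$ plays, $H'$ has the sign of $\sigma Y_j'$. On $[a,\rho a]$ this sign is first positive and then negative, and $H$ vanishes at both ends. Finally, the error is strictly monotone in $\gamma$. ■

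**Lemma 6.4.** Let $i$ have phase 1, let $j\to i$ be positive, and let $h,k$ be two distinct opponents who do not influence $i$. Suppose that the phases of $j,h,k$ satisfy
$$1<a_j\le a_h\le a_k\le2^n,\qquad a_j<a_k,\qquad a_h\in\{a_j,\ ra_j\}.$$
If $\rho$ exceeds a constant depending only on $n$, then $i$ obeys a signal $F=\ell_j-g(\gamma,y_h)-\ell_k$, and small changes of $\gamma$ give his error either sign.

*Proof.* By (4.1), $\ell_k(1)-\ell_j(1)$ is positive and stays bounded as $\rho\to\infty$, while $\ell_h(1)\to-\infty$. So for large $\rho$ there is $\gamma\in(0,1)$ for which $F$ vanishes at time 1, and hence at time $\rho$. The error is strictly monotone in $\gamma$. It remains to examine $F$ on $[1,\rho]$, where (4.1) gives $\tau_j^1>\tau_k^1$ and $\tau_j^0<\tau_k^0$ after time $a_j$, and the reverse inequalities while neither has yet been overtaken. We take the three ranges in turn.

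Before $a_j$, both $j$ and $k$ play 0, and $\tau_j^1=a_j/(\rho+1)<a_k/(\rho+1)=\tau_k^1$. So $(\ell_j-\ell_k)'=1/\tau_k^0-1/\tau_j^0>0$. Between $a_j$ and $a_k$ this derivative is positive because $j$ plays 1 and $k$ plays 0. After $a_k$, both play 1, and $\tau_j^1=t-ra_j/2>t-ra_k/2=\tau_k^1$. So $(\ell_j-\ell_k)'=1/\tau_j^1-1/\tau_k^1<0$. The term $-g(\gamma,y_h)$ increases before $a_h$ and decreases after it. Hence $F'>0$ before $a_h$ and $F'<0$ after $a_k$.

Consider the remaining interval $[a_h,a_k]$. If $a_h=a_j$, then $y_h=y_j$, and $F$ increases there because $\ell_j-g(\gamma,y_j)$ is increasing in $y_j$. If $a_h=ra_j$, then on this interval $\ell_j\ge\max\{0,\ell_h\}\ge g(\gamma,y_h)$ and $\ell_k<0$. In both cases $F>0$ on $(1,\rho)$. ■

## 7. Four or More Players

**Theorem 7.1.** Every binary game whose core has at least four players is equivalent to a game that has neither the *FP* property nor the *CFP* property. The offending processes can be chosen so that the beliefs about core players stay away from 0 and 1.

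*Proof.* Let the eliminated players use their surviving strategies from time 0, and change only the payoffs within the core. We may thus assume that $n\ge4$ and that no player has a dominant strategy.

We divide the games into six classes. In the first we use Theorem 4.1, and in the others Lemma 6.2. In each of the latter we schedule a set of players that meets every source component. The remaining players are then added one at a time, each following a player already scheduled. In Classes 3–6, following is with threshold $1/2$, so it multiplies the phase by $r$.

In Classes 1–4 there is a single source component $K$.

**Class 1:** *$K$ contains a negative cycle of length at least three.* Apply Theorem 4.1.

**Class 2:** *The game is not in Class 1, and the longest cycle in $K$ has length $L\ge3$.*

Write this cycle as $1\to2\to\dots\to L\to1$, with all edges positive. If $L=3$, some edge leaves the triangle, say $3\to4$. Player 4 does not influence 1, since there is no longer cycle. Put $m=\max\{L,4\}$. The only leader is player 1, with the signal
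$$F=\ell_m\ \text{ if }L\ge4,\qquad F=\ell_3+\ell_4\ \text{ if }L=3.$$

Take $\lambda=4$, and let player 1 play 1 on $[1,2)$, hence also on $[4,8)$. Each of the players $2,\dots,m$ follows his predecessor, with thresholds chosen as follows:

- Player 2 switches to 0 at time 3.
- Each of $3,\dots,m-1$ plays 1 on an interval contained in $(11/4,13/4)$.
- Player $m$ switches to 0 at a time $s\in[4,8]$. This is possible because $m-1$ plays 0 throughout $[13/4,11]$.

Over one period, $F$ increases up to time $s$ and then decreases. For $L\ge4$ this is clear. For $L=3$, consider the period $[a_3,4a_3]$. On it $\tau_3^1\le\frac43\cdot\frac12=\frac23$. Also $\tau_4^0\ge\frac34$, since player 4 plays 0 on $[2,11/4)$. So $\tau_3^1<\tau_4^0$, or equivalently $\tau_4^1<\tau_3^0$. Hence $F'>0$ whenever at least one of the players 3 and 4 plays 1, that is, on $[a_3,s)$. Afterwards both play 0, and $F'<0$.

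The leader's error $F(p(8))-F(p(4))$ is therefore negative for $s=4$ and positive for $s=8$. It is continuous in $s$. It is analytic on $(4,8)$, because the relevant totals are rational functions of $s$. So it has a zero in $(4,8)$ at which it changes sign. At this zero player 1 obeys $F$, and varying $s$ gives (d). The pairs $\{1,2\}$ and $\{m-1,m\}$ give (b).

*Preparation for Classes 3 and 4.* Now suppose that all cycles in $K$ have length two. Then every edge of $K$ is accompanied by its reverse. Some player in $K$ is influenced by only one player, since otherwise the start of a longest path in $K$ would lie on a longer cycle. Call this player 1, and call the player who influences him 2.

We may assume that 2 also influences a third player 3. If $|K|\ge3$, this holds because an edge of $K$ leaves $\{1,2\}$, and it cannot start at 1. If $|K|=2$, exchange the names of 1 and 2 if necessary.

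Let 1 be the only leader, with phase 1. Let 2 follow 1, and let 3 follow 2. Their phases are $r$ and $r^2$. For the values of $\rho$ below, the three phases are distinct and lie in $[1,\rho)$, which gives (b).

**Class 3:** *The edge $2\to1$ is negative.* Take $\rho=2$, so $r=4/3$. By (4.1), $y_2(1)=-1/9$ and $y_3(1)=5/27$. Lemma 6.3 applies with $j=2$ and $k=3$.

**Class 4:** *The edge $2\to1$ is positive.* Take $\rho$ large. Since $n\ge4$, one of the players $1,2,3$ influences a fourth player 4. Let 4 follow him, so that his phase is $r$, $r^2$ or $r^3$. Lemma 6.4 applies with $j=2$. Take $(h,k)=(4,3)$ in the first two cases, and $(h,k)=(3,4)$ in the third.

In Classes 5 and 6 there are several source components. Choose a signed cycle in each. No player on one of these cycles influences a player on another. Take $\rho>2^n$ large enough for Lemma 6.4.

**Class 5:** *All chosen cycles are negative.* On each cycle choose a leader and give him phase 1. Let the other players of the cycle follow their predecessors. The edge entering the leader is then negative, and comes from a player whose phase lies in $(1,\rho)$. Lemma 6.3 applies, with $k$ the leader of another cycle. Two leaders, each paired with his successor, give (b).

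**Class 6:** *Some chosen cycle $c_0\to\dots\to c_{L-1}\to c_0$ is positive.* Label it so that all its edges are positive. Let $c_0$ be a leader with phase 1, and let $c_1,\dots,c_{L-2}$ follow their predecessors. Put $w=c_{L-2}$, whose phase is $r^{L-2}$. Let $j=c_{L-1}$ be a leader with phase $a=r^{L-3/2}$.

Treat every other chosen cycle $e_0\to\dots\to e_{M-1}\to e_0$ as follows. Label it so that $e_{M-1}\to e_0$ is negative and the edges along $e_1,\dots,e_{M-1}$ are positive. Let $\sigma$ be the resulting sign of $e_0\to e_1$. Make $e_0$ a leader with phase $a$. By Lemma 6.1, player $e_1$ has the signal
$$\sigma\ell_{e_0}-\sigma\ell_j+\ell_w.$$
The first two terms cancel along the schedule, because $e_0$ and $j$ have the same phase. So $e_1$ obeys this signal if we give him phase $r^{L-1}$. None of $e_0,j,w$ switches when he does. Count $e_1$ as a follower, and let $e_2,\dots,e_{M-1}$ follow their predecessors.

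It remains to check the leaders.

- For $e_0$, the entering edge is negative and comes from a player of phase $r^{L+M-3}\in(a,\rho a)$. Lemma 6.3 applies, with $j$ in the role of $k$.
- For $j$, the edge $w\to j$ is positive and $w$ has a phase in $(a/\rho,a)$. Lemma 6.3 applies with $k=e_0$.
- For $c_0$, Lemma 6.4 applies with this $j$, $h=e_0$ and $k=e_1$.

The three distinct phases $1,a,r^{L-1}$ give (b).

In every class, (c) holds in the order of construction. In Classes 3–6, (d) holds because each leader's error is controlled by his own parameter $\gamma$, without changing the schedule. ■

We finish with games having any finite number of strategies, with beliefs again given by the empirical marginals. Such a game is non-degenerate if no player is indifferent between two of his strategies against a pure profile. Let $\beta_i(x)$ be the best reply of $i$ to $x^{-i}$. Two non-degenerate games are *best reply equivalent* if they have the same functions $\beta_i$.

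**Corollary 7.2.** Let $G$ be a non-degenerate finite game. Suppose there are pure profiles $x,z$ such that the set $M=\{i:\beta_i(x)\ne\beta_i(z)\}$ has at least four members, and $x_i=z_i=\beta_i(x)$ for every $i\notin M$. Then $G$ is best reply equivalent to a game that has neither the *FP* property nor the *CFP* property. In particular, this holds if $G$ has two pure equilibria that differ in at least four coordinates.

*Proof.* For $i\in M$, choose a two-element set $T_i$ containing $x_i$ and $z_i$. For $i\notin M$, put $T_i=\{x_i\}$. Since $\beta_i(x)\ne\beta_i(z)$ for $i\in M$, we can reorder the strategies that are not best replies so that the two elements of $T_i$ are ranked oppositely at $x$ and at $z$. Then $T=\prod_iT_i$ is a binary game among the players of $M$, without dominant strategies.

Give $T$ the payoffs and processes of Theorem 7.1. Against each profile of $T$, assign payoffs to the strategies outside $T_i$ as follows. If one of them is the best reply in $G$, give it a fixed payoff above those of $T_i$. Give the others distinct payoffs below $-C$. Against all remaining profiles keep the payoffs of $G$. The new game is best reply equivalent to $G$.

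Every strategy outside $T_i$ earns less than $-C$ against $x^{-i}$ or against $z^{-i}$. Along the processes, the probabilities of these two profiles are bounded below. So for large $C$, no such strategy is ever a best reply. The processes are therefore *FP* and *CFP* processes of the new game, and they do not approach equilibrium. ■

---

*Correction to the proof of Lemma 6.4.* The clause "where (4.1) gives $\tau_j^1>\tau_k^1$ … overtaken" in its first paragraph is inaccurate and should be deleted. It is not used: the second paragraph derives the correct comparison on each range. No statement is affected.
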